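# Selling Out is Expensive: Tight Hardness of Rank-Buying and Min-Buying with a Price Ladder and Limited Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unit-demand pricing for m consumers when supply is limited and prices must follow a given order, the price ladder. The seller chooses prices and an allocation in which no consumer prefers an affordable product that is still in stock. For the max-buying model, constant-factor approximations are known. We show that, unless P = NP, there are none for rank-buying or min-buying, even if each consumer has one budget for all products on her list.

For rank-buying it is NP-hard to approximate the revenue within ln m − O(1). This holds if every consumer lists at most two products, and also if every product has unit supply. A single price achieves ratio ln m + 1, so the threshold is determined up to an additive constant. For rank-buying under both restrictions at once, and for min-buying with unit supply, we prove NP-hardness within (1 − ε) ln m. Both the ladder and the supply limit are needed for these unit-supply results.

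Finally, max-buying with a ladder is strongly NP-hard for unit supply. Hence a polynomial-time claim of Briest and Krysta for this case fails unless P = NP.

## 1 Introduction

A company that has collected its customers' budgets and preferences would like to turn them into prices. Rusmevichientong, Van Roy and Glynn [15] formalized this task as *non-parametric multi-product pricing*. Every consumer buys at most one affordable product: the cheapest (*min-buying*), the most expensive (*max-buying*), or the one she ranks highest (*rank-buying*). The company may also have fixed the order of its prices in advance. Such an order is called a *price ladder*.

With unlimited supply, a ladder accounts for several of the known positive results. Min-buying becomes solvable in polynomial time if budgets are *uniform*, meaning that each consumer has one budget for all products she wants [15]. Rank-buying reduces to max-buying, and has a PTAS, if budgets are *consistent*, meaning that they do not increase down a consumer's ranking [1]. Briest and Krysta [3] showed that some condition on the budgets is necessary. For general budgets they ruled out ratio O(log^ε m) for some ε > 0, even with a ladder, unless NP ⊆ DTIME(n^{O(log log n)}).

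The second theme of [3] is limited supply, which is treated there for max-buying. The problem has constant-factor approximations with and without a ladder [1, 3, 13], and it is stated in [3] to be polynomial for unit supply in both cases. Max-buying is motivated in [3] largely by its connection to rank-buying. It is therefore natural to ask whether these results extend to rank-buying with consistent budgets, or at least to min-buying with uniform budgets.

Our main result is that they do not, and that essentially no improvement on a single price is possible. With unit supply the ladder even reverses its role. Without it the problem is a matching problem, and with it the approximation threshold is logarithmic.

### 1.1 Related Work

For unlimited supply without a ladder, the lower bound of [3] has been extended to uniform budgets [2] and strengthened to log^{1−ε} m, under assumptions stronger than P ≠ NP [5, 7]. Chalermsook, Laekhanukit and Nanongkai [6] obtained almost tight bounds in terms of the list length and the number of products, assuming the Exponential Time Hypothesis. These results do not apply to uniform budgets on a ladder, where unlimited supply is tractable. Cui et al. [8] compare a single price with optimal prices for min-buying consumers with random valuations.

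For max-buying with limited supply, Fernandes and Schouery [13] give ratio e/(e − 1) without a ladder and 2 + ε with one. Domínguez, Labbé and Marín [11] study rank pricing with limited supply and no ladder by integer programming. We know of no earlier super-constant lower bound for uniform or consistent budgets on a ladder.

Consumers who displace one another from their first choices are also used to encode logic in hardness proofs for serial dictatorship [4, 16]. Our gadgets are in that spirit.

### 1.2 Preliminaries

We use the limited-supply model that [3] defines for max-buying, and apply it to all three selection rules.

**Definition 1.** We are given products P with integer supplies s_e ≥ 1 and a set C of m consumers with rational budgets b(c,e) ≥ 0. The *list* of c consists of the products with b(c,e) > 0. Under prices p ≥ 0, consumer c can *afford* e if e is on her list and p(e) ≤ b(c,e). She *prefers* e to f if

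- p(e) < p(f), in UDP-MIN;
- p(e) > p(f), in UDP-MAX;
- e precedes f in her given strict ranking, in UDP-RANK.

She prefers any affordable product to nothing. An *allocation* gives every consumer at most one affordable product and respects the supplies. A consumer is *content* if every affordable product that she prefers to her outcome is sold out. An allocation is *feasible* if all consumers are content.

We seek prices and a feasible allocation of maximum revenue, denoted OPT. In the variants with suffix PL the products are ordered, and prices must be non-decreasing in that order. In the variants with suffix NPL there is no ladder.

Let ℓ be the maximum list length. *Unit supply* means s_e = 1 for all e. A rank-buying instance has *ladder rankings* if every consumer ranks her list in ladder order, cheapest first. This is min-buying with ties broken by the ladder. Note that uniform budgets are consistent.

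We write H_k = 1 + 1/2 + … + 1/k, and α(G) for the independence number of a graph G. Ratios that depend on the instance are required only on sufficiently large instances.

**Observation 1.1.** If every consumer who holds a product is content, the allocation extends to a feasible one.

*Proof.* Let the other consumers choose in turn a most preferred affordable product that is not sold out, if there is one. Each is content after her turn. Nobody ceases to be content, since sold-out products stay sold out. □

Unit supply without a ladder is easy under every rule, by the argument of [3]. Take a maximum weight matching for the weights b(c,e). Price each matched product at its buyer's budget and every other product above all budgets. Every affordable product is then sold out, so the allocation is feasible, and no solution earns more.

### 1.3 Contributions

All our lower bounds concern limited supply, a price ladder and uniform budgets. Figure 1 lists them.

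| Rule | Further restrictions | Unlimited supply | Limited supply: new lower bound | Limited supply: upper bound |
|---|---|---|---|---|
| Rank | ladder rankings; ℓ ≤ 2 *or* unit supply | in P [15] | ln m − O(1) | H_m |
| Rank | as above, K budget values | in P [15] | K − ε | K |
| Rank | ℓ ≤ 2 *and* unit supply | PTAS [1] | (1 − ε) ln m | H_m |
| Min | unit supply | in P [15] | (1 − ε) ln m | H_m |
| Max | ℓ ≤ 2 *and* unit supply | PTAS [1] | strongly NP-hard | 2 + ε [13] |

*Figure 1: Uniform budgets on a price ladder. All lower bounds are NP-hardness results. The third column refers to the problem with the supply limits removed.*

*Rank-Buying:* The single-price algorithm has ratio H_m ≤ ln m + 1. We show that no efficient algorithm beats this by more than an additive constant, unless P = NP. For comparison, the harmonic bound for set cover can be improved by an additive ln ln term [17]. The restriction ℓ ≤ 2 is the strongest possible. For ℓ = 1 the revenue is a sum of one term per product, and dynamic programming along the ladder finds the optimum.

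*Min-Buying:* If equally priced products are equally good, the seller has more freedom in allocating them. Unit supply is still NP-hard to approximate within (1 − ε) ln m.

*Techniques:* As in [3], consumers form classes of very different wealth. We do not make the classes conflict pairwise, and the bound ln m − O(1) needs no graph products. Instead, each class receives a *gate*, a set of products that has to be sold out before its members will buy anything else. Whether very poor consumers can sell out a gate encodes an NP-hard question. We put the gates on the ladder with the *richest class first*. If the gates can be sold out, every class pays its budget. If not, the budget of the poorest buying class caps the price paid by all richer ones.

*Max-Buying:* Theorem 3.2 of the conference paper [3] states that unit-supply max-buying is polynomial with or without a ladder. We show that the ladder case is strongly NP-hard.

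*Outline:* Section 2 introduces gates and proves the lower and upper bounds for rank-buying. Sections 3 and 4 treat min-buying and max-buying. Section 5 concludes.

## 2 Rank-Buying

### 2.1 Gates on a Price Ladder

In this subsection the selection rule is either rank-buying or min-buying.

**Definition 2.** A *gate* with range w ≥ 1 consists of

- an ordered sequence Q of products with supplies;
- *helpers*, which are consumers with lists in Q and uniform budgets in [1, w];
- t ≥ 1 *applicants*, each specified only by a possibly empty list in Q, which is ranked in the rank-buying case.

A *state* consists of non-decreasing real prices on Q and an assignment of at most one listed product to each helper and applicant. The assignment must respect the supplies, and every helper must be content and able to afford what she holds. An applicant *passes* if she holds nothing and all products on her list are sold out.

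The gate is *δ-open* if it has a state with prices in [1, w] in which no applicant holds a product and at least (1 − δ)t applicants pass. It is *δ-closed* if in every state at most δt applicants pass.

**Lemma 2.1.** Let Γ_1, …, Γ_L be gates with range w, with t_1, …, t_L applicants, and with h helpers in total. Put N_i = t_1 + … + t_i and Λ = Σ_i t_i/N_i, and let 0 < η ≤ 1/N_L. One can construct in polynomial time an instance with a ladder, uniform budgets and m = N_L + h consumers such that:

(a) if all gates are δ-open, then OPT ≥ (1 − δ)Λ;

(b) if Γ_1, …, Γ_{L−1} are δ-closed, then OPT ≤ 1 + δΛ + ηh.

*Proof.* **Products / Price Ladder Constraint:** The ladder starts with the products of Γ_1, Γ_2, …, Γ_L in this order. It continues with one *private* product of supply 1 for each applicant. The private products come in the opposite order: those of Γ_L first and those of Γ_1 last.

**Consumers:** An applicant of Γ_i has budget 1/N_i. Her list is her gate list followed by her private product, which she ranks last. The helpers of Γ_i keep their lists, and a budget x is replaced by

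φ_i(x) = η · (x + (i − 1)(w − 1)) / (1 + L(w − 1)).

The maps φ_i are increasing and affine, with φ_1(1) > 0, φ_i(w) = φ_{i+1}(1) and φ_L(w) = η. Applying such a map to both prices and budgets does not affect which assignments form states.

**Completeness:** Take for each Γ_i a state witnessing that it is δ-open, and apply φ_i to its prices. Price each private product at its applicant's budget. These prices respect the ladder, because η ≤ 1/N_L < … < 1/N_1.

Give the helpers what they hold in these states, and give each passing applicant her private product. Everybody who holds a product is content, so Observation 1.1 applies. The revenue is at least Σ_i (1 − δ)t_i/N_i.

**Soundness:** Fix any solution. The helpers pay at most ηh. If no applicant buys, we are done. Otherwise let j be the largest index such that an applicant of Γ_j buys a product. That product costs at most 1/N_j, and it comes after all products of Γ_1, …, Γ_{j−1}. So all those products cost at most 1/N_j.

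At most N_j applicants buy anything. Those who pay at most 1/N_j therefore contribute at most 1.

An applicant who pays more belongs to some Γ_i with i < j and holds her private product. Every other product on her list is affordable, strictly cheaper and ranked higher. It is therefore sold out. Only the helpers and applicants of Γ_i list products of Γ_i, so the solution induces a state of Γ_i, and she passes in it. There are at most δt_i such applicants, and each pays at most 1/N_i. Together they contribute at most δΛ. □

The construction adds only products of supply 1, lengthens only the applicants' lists, each by one product, and preserves ladder rankings.

### 2.2 Hardness of Approximation

We start from the following consequence of the PCP theorem. It is Proposition A.1 of [3] with isolated vertices deleted.

**Proposition 2.1.** There are constants d and κ > 0 for which the following is NP-hard. Given an n-vertex graph G with all degrees between 1 and d, and an integer 1 ≤ k ≤ n, distinguish α(G) ≥ k from α(G) ≤ k − κn.

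The next lemma turns this gap into a gate with no error at all. The size of the gate is linear in t + n, which is what makes the final loss an additive constant.

**Lemma 2.2.** Given G and k as above and t ≥ 1, one can construct in time polynomial in n and t a rank-buying gate with range 1, ladder rankings and t applicants, which is 0-open if α(G) ≥ k and 0-closed if α(G) ≤ k − κn. Its number of helpers and its total supply are both at most (3d + 1)(t/κ + n). One may require either that

(i) helpers list two products and applicants list one, or that

(ii) all supplies are 1.

*Proof.* We first prove (i). Let G = (V, E) and r = ⌈t/(κn)⌉.

**Products:** In ladder order, there are

- a product y_e of supply 2r for each edge e;
- a product x_v of supply 2r·deg(v) for each vertex v;
- a product g of supply kr.

**Consumers:** All helpers have budget 1. For each edge e and each endpoint v of e there are 2r *edge helpers* with list (y_e, x_v). For each vertex v there are r *vertex helpers* with list (x_v, g). Every applicant has list (g).

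There are 4r|E| + rn helpers, and the total supply is 6r|E| + kr. The size bounds follow from |E| ≤ dn/2 and rn ≤ t/κ + n.

**Completeness:** Let I be an independent set of size k, and set all prices to 1. For each edge e choose an endpoint v, taking the one in I if there is one. The 2r helpers with list (y_e, x_v) receive x_v. The other 2r helpers of e receive y_e, which is then sold out.

For v ∈ I, every edge at v has chosen v, so x_v is sold out. Give g to the vertex helpers of all v ∈ I. Now g is sold out, and every helper who holds a product is content. Complete the assignment of the helpers by Observation 1.1. All applicants pass.

**Soundness:** A helper's first product precedes her second on the ladder, and her budget is uniform. So every state has the following property.

(∗) If a helper holds her second product, then her first product is sold out.

Let I be the set of vertices that have a vertex helper holding g, and let v ∈ I. By (∗), all 2r·deg(v) units of x_v are sold. At most r − 1 of them go to vertex helpers. Exactly 2r·deg(v) edge helpers list x_v, so all but at most r − 1 of these hold x_v.

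Suppose that both endpoints of an edge e are in I. Then all but at most 2r − 2 of the 4r helpers of e hold their second product. By (∗), y_e is sold out. This needs 2r helpers of e to hold y_e, a contradiction. So I is independent.

The helpers thus hold at most r(k − κn) ≤ kr − t units of g. If some applicant holds nothing, the applicants hold at most t − 1 units, and g is not sold out. Hence nobody passes.

**Unit supply:** For (ii), replace each product of supply s by s consecutive copies of supply 1. Whoever listed the product lists all its copies, in ladder order. In the completeness argument, hand out the copies of each product in ladder order. Every helper is then content as before.

For soundness, read "holds" as "holds a copy of" and "sold out" as "all copies are sold". Property (∗) remains true even if copies have different prices, because every copy of a helper's first product precedes every copy of her second. The rest of the argument does not refer to prices. □

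**Theorem 2.1.** There is a constant c such that UDP-RANK-PL with limited supply, uniform budgets and ladder rankings is NP-hard to approximate within ln m − c. This holds for instances with ℓ ≤ 2. It also holds for instances with unit supply, and there the ratio ln |P| − c is NP-hard as well.

*Proof.* Let L = n, and let Γ_i be the gate of Lemma 2.2 with t_i = 2i − 1 applicants. Then N_i = i² and

Λ = Σ_{i≤n} (2i − 1)/i² ≥ 2 ln n − 2.

The number h of helpers and the total supply of the gates are at most (3d + 1)(1/κ + 1)n². Hence ln m and ln |P| are at most 2 ln n + O(1).

Apply Lemma 2.1 with δ = 0 and η = 1/(n²h). If α(G) ≥ k, then OPT ≥ Λ. If α(G) ≤ k − κn, then OPT ≤ 1 + 1/n². Since Λ ≤ n, the quotient of these bounds is at least Λ − 1 ≥ 2 ln n − 3. For a suitable constant c this exceeds both ln m − c and ln |P| − c. □

The same gates give the exact threshold when there are few budget values.

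**Theorem 2.2.** Fix K ≥ 2 and ε > 0. UDP-RANK-PL with limited supply, uniform budgets, ladder rankings and only K distinct non-zero budget values is NP-hard to approximate within K − ε. This holds for instances with ℓ ≤ 2, and also for instances with unit supply.

*Proof.* Let M be a large integer constant. Put L = K, and choose the t_i so that N_i = nM^i. Take Γ_1, …, Γ_{K−1} from Lemma 2.2. Let Γ_K have no products and no helpers, so that it is 0-open.

Apply Lemma 2.1 with δ = 0 and η = 1/N_K. Since w = 1, all helpers have budget 1/N_K, and exactly K budget values occur. We have Λ ≥ K(1 − 1/M) and h ≤ (3d + 1)(1/κ + K)N_{K−1}, so ηh = O(K/M). The gap Λ/(1 + ηh) tends to K as M grows. □

### 2.3 Unit Supply and Lists of Length Two

We now impose both restrictions together and allow arbitrary rankings.

A *label cover* instance consists of a bipartite graph (U, V, E), an alphabet Σ and a map π_e : Σ → Σ for each edge e. A labeling σ : U ∪ V → Σ satisfies e = (u, v) if π_e(σ(u)) = σ(v). The *value* of the instance is the largest fraction of edges satisfied by a labeling.

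**Proposition 2.2** (Dinur and Steurer [10, Corollary 1.4]). For every constant a > 0, given a label cover instance of size n with |Σ| ≤ n, it is NP-hard to distinguish value 1 from value at most 1/log^a n.

We take a = 5 and put δ = 1/⌈log n⌉². For large n, a no-instance then has value at most δ²/2.

**Lemma 2.3.** Fix rank-buying or min-buying. Suppose that every label cover instance can be mapped in polynomial time to a gate with unit supply that is δ-open if the value is 1 and δ-closed if the value is at most δ²/2. Then, for every ε > 0, the instances that Lemma 2.1 builds from such gates are NP-hard to approximate within (1 − ε) ln max(m, |P|).

*Proof.* For some constant B, the gate has at most n^B products, helpers and applicants altogether. Apply Lemma 2.1 to L = n^A copies of it, where A is a large constant, with η = δ/(N_L + h). Then Λ = H_L lies between A ln n and A ln n + 1, and m, |P| ≤ n^{A+B}.

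A yes-instance gives OPT ≥ (1 − δ)A ln n. A no-instance gives OPT ≤ 1 + δΛ + δ = 1 + o(1). It suffices to choose A with A/(A + B) > 1 − ε. □

**Theorem 2.3.** For every ε > 0, UDP-RANK-PL with uniform budgets, unit supply and ℓ ≤ 2 is NP-hard to approximate within (1 − ε) ln max(m, |P|).

*Proof.* We construct a gate for Lemma 2.3, using the conflict graph of Feige et al. [12]. An *option* is a pair of an edge e = (u, v) and a label β. It assigns β to u and π_e(β) to v. Two options *conflict* if they assign different labels to a common vertex. A conflict-free set of options extends to a labeling that satisfies all their edges. Number the options 1, …, W and put w = 2W + 2.

**Products:** The ladder starts with a product z_o for each option o. Blocks 1, …, W follow. Block j consists of a product y_j, followed by a product x_{o,j} for each option o that conflicts with j. The ladder ends with a product g_e for each edge e. As in [3], the price of y_j relative to a threshold will record whether j is selected.

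**Consumers:** Let o be an option of edge e, and let j_1 < … < j_k be the options in conflict with it. The *chain* of o is

f_0 = z_o, f_1 = x_{o,j_1}, …, f_k = x_{o,j_k}, f_{k+1} = g_e.

It ascends the ladder. Option o has the following helpers:

- c_0, with list (y_o, f_0) and budget 2o;
- c_i for 1 ≤ i ≤ k, with list (f_{i−1}, f_i) and budget 2j_i;
- c_{k+1}, with list (f_k, f_{k+1}) and budget w.

For each edge e there is one applicant, with list (g_e).

**Completeness:** Let I be the set of options that agree with a labeling satisfying all edges. It is conflict-free and contains exactly one option of each edge. Price every z_o at 1 and every g_e at w. Price block j at 2j + 1 if j ∈ I, and at 2j otherwise.

For each o ∈ I, give f_i to c_i for all i. These products are affordable, because no option in conflict with o is in I. Helper c_0 is content because she cannot afford y_o. Helper c_i with i ≥ 1 is content because f_{i−1} is sold. Complete the assignment of the helpers by Observation 1.1. Every g_e is sold, so all applicants pass.

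**Soundness:** Suppose that the applicant of e passes. Then the last helper of some option o of e holds g_e. Consider the chain of o. If c_i holds f_i with i ≥ 1, then she can afford f_{i−1} and prefers it, so f_{i−1} is sold. The only other consumer who lists it is c_{i−1}. By induction every c_i holds f_i.

It follows that p(y_j) ≤ p(x_{o,j}) ≤ 2j for every j in conflict with o. Moreover, c_0 holds z_o, although she prefers y_o and nobody else lists y_o. Hence p(y_o) > 2o.

Two options with both of these properties cannot conflict. So the fraction of passing applicants is at most the value of the label cover instance, which is at most δ. □

Theorem 2.3 does not depend on the seller's control over the allocation. Suppose instead that consumers arrive in an order given in the input, and each takes her favorite affordable product in stock. The outcome is feasible, so the soundness bound stands. For completeness, let the helpers of each chain arrive in the order c_0, c_1, …, and let the applicants arrive last. At the prices above, every g_e is then sold before the applicants arrive.

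### 2.4 The Matching Upper Bound

The following is the standard single-price argument of [1, 14]. We include it to check that it yields a feasible allocation.

**Proposition 2.3.** Under each selection rule, with or without a ladder, limited-supply pricing can be approximated in polynomial time within min(H_k, K). Here k is the smaller of m and the total supply, and K is the number of distinct non-zero budget values.

*Proof.* For each non-zero budget value B, price all products at B and compute an allocation with the maximum number of sales. While some consumer is not content, move her to a preferred affordable product that is not sold out. The number of sales does not fall, and each consumer moves at most ℓ times. Let R be the largest revenue found.

Round the price of each sale in an optimal solution up to the next non-zero budget value. Every buyer can still afford her product. Let q_1 ≥ q_2 ≥ … be the rounded prices, of which there are at most k. At the single price q_i there is an allocation with i sales, so i·q_i ≤ R. Summing q_i ≤ R/i gives OPT ≤ H_k·R. Also, the sales that share one rounded price contribute at most R, so OPT ≤ K·R. □

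## 3 Min-Buying

In UDP-MIN a consumer is indifferent between equally priced products. The seller can then defeat the gates of Section 2 by giving all their products the same price. We therefore need a gate whose soundness rests on counting alone. It is related to the connection between label cover and minimum monotone satisfying assignment studied by Dinur and Safra [9].

**Theorem 3.1.** For every ε > 0, UDP-MIN-PL with uniform budgets and unit supply is NP-hard to approximate within (1 − ε) ln max(m, |P|).

*Proof.* We again construct a gate for Lemma 2.3. Choose a prime q between n and 2n, and identify Σ with a subset of Z_q. Let θ = ⌊δq⌋ and ρ = θ/q, so that δ/2 ≤ ρ ≤ δ for large n. For λ, μ ∈ Z_q put

X_{λ,μ} = {β ∈ Σ : (λβ + μ mod q) < θ}.

For uniformly random (λ, μ), the events β ∈ X_{λ,μ} are pairwise independent and have probability ρ. Let t = |E|q².

**Products:** For every u ∈ U and β ∈ Σ there are t + 1 products, called the *copies of* (u, β). Their ladder order is arbitrary.

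**Consumers:** Every u ∈ U has (|Σ| − 1)(t + 1) helpers with budget 1. Each lists all copies of all pairs (u, β).

There is one applicant for each triple (e, λ, μ). Let v be the endpoint of e in V. This applicant lists all copies of (u, β) whenever some edge e′ = (u, v) has π_{e′}(β) ∈ X_{λ,μ}.

**Completeness:** Let σ satisfy all edges, and set all prices to 1. The helpers of u take exactly the copies of the pairs (u, β) with β ≠ σ(u). They are content, since all prices are equal. Applicant (e, λ, μ) passes if σ(v) ∉ X_{λ,μ}. This holds for a fraction 1 − ρ ≥ 1 − δ of the applicants.

**Soundness:** Consider any state. The products of u outnumber its helpers by t + 1, and there are only t applicants. So some copy of some pair (u, β) is unsold. Put σ(u) = β for one such pair. For v ∈ V let

Z_v = {π_{e′}(σ(u)) : e′ = (u, v) ∈ E}.

Applicant (e, λ, μ) can pass only if Z_v and X_{λ,μ} are disjoint. For random (λ, μ), the size of their intersection has mean ρ|Z_v| and variance ρ(1 − ρ)|Z_v|. By Chebyshev's inequality, they are disjoint with probability at most 1/(ρ|Z_v|) ≤ 2/(δ|Z_v|).

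Now label each v with the value of π_{e′}(σ(u)) that is most frequent among the edges at v. This satisfies at least a fraction 1/|Z_v| of those edges. The average of 1/|Z_v| over all edges is therefore at most the value of the instance, which is at most δ²/2. Hence at most a fraction δ of the applicants pass. □

By Proposition 2.3, the leading constant in Theorems 2.3 and 3.1 is optimal.

## 4 Max-Buying

Without a ladder, a unit-supply product can be priced at its buyer's budget. With a ladder, its price is capped by the budgets of the buyers of all later products. The matching argument does not account for this.

**Theorem 4.1.** UDP-MAX-PL is strongly NP-hard, even with unit supply, uniform budgets and ℓ ≤ 2.

*Proof.* Moving a consumer who is not content to a product she prefers never lowers the revenue. So we may ignore feasibility. We reduce from maximum independent set in a graph G with vertices 1, …, n and edge set E. Let D = 2|E| + n + 1.

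**Products / Price Ladder Constraint:** The ladder consists of blocks 1, …, n. Block i starts with D *fillers*, continues with one *port* for each edge at i, and ends with one more filler. Let M = n|P|.

**Consumers:** Every product has an *own consumer*, who lists only that product. In block i her budget is M + i for a filler and M + i − 1 for a port. Every edge has an *edge consumer* with budget M + n, who lists the two ports of that edge.

Let R_0 be the revenue from selling every product of block i at M + i − 1, for all i.

**Completeness:** Given an independent set I, price block i at M + i if i ∈ I, and at M + i − 1 otherwise. This respects the ladder. Sell the ports of the blocks in I to edge consumers, and every other product to its own consumer. The revenue is at least R_0 + D|I|.

**Soundness:** If some product is unsold, the revenue is at most (|P| − 1)(M + n) < |P|·M ≤ R_0. So suppose that all products are sold. The last filler of block i then caps all prices in that block at M + i.

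Let I be the set of vertices all of whose ports go to edge consumers. It is independent, since an edge consumer buys only one port. For i ∉ I, some port of block i goes to its own consumer, so the D leading fillers cost at most M + i − 1. The revenue is therefore at most

R_0 + D|I| + 2|E| + n < R_0 + D(|I| + 1).

It follows that α(G) = ⌊(OPT − R_0)/D⌋. All budgets are polynomially bounded integers. □

## 5 Conclusions and Open Problems

With unlimited supply, a price ladder makes uniform budgets tractable. With unit supply, it turns a matching problem into one where a single price is asymptotically optimal for both rank-buying and min-buying, unless P = NP. Under the same assumption, the approximation-preserving reduction from consistent rank-buying to max-buying has no counterpart for limited supply.

Two questions remain. First, Theorem 3.1 determines only the leading term for min-buying. We do not know whether indifference between equal prices allows ratio ln m − ω(1). Second, Theorem 2.1 uses either large supplies or long lists, and Theorem 2.3 uses rankings that disagree with the ladder. We leave open whether a constant ratio is possible when unit supply, ℓ ≤ 2 and ladder rankings are imposed together.
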